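# When Computability Is Free in the Inductive Inference of Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study behaviorally correct learning of indexable concept classes from positive data, where hypotheses may have infinitely many anomalies. The question is when algorithms are as accurate as arbitrary, possibly noncomputable, learners.

We answer it for every error measure that is a limit superior of computably weighted counts of anomalies, where the weights vanish at a mild rate and finite changes of the target are ignored. For such a measure, three properties are equivalent: algorithms with decidable hypotheses are optimal on every indexable class; the mere existence of finite tell-tale sets determines the optimal error; and every finite chain of recursive concepts can be approximated jointly as well as its worst pair. Consequently, the optimal asymptotic density of anomalies is half of a tell-tale width, and the optimal product of precision and recall is a tell-tale density, for algorithms and arbitrary learners alike.

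For uniform density the equivalence fails. Arbitrary learners still achieve half of the width, but there are indexable classes on which algorithms lose exactly a factor of two, even with arbitrary recursively enumerable hypotheses.

## 1 Introduction

A learner can fail for two reasons. The data may not contain the necessary information, or no algorithm may be able to extract it. Both obstacles occur in Gold's [8] model of learning from positive data, and telling them apart is a basic task of inductive inference.

For indexable classes, the two obstacles are expressed by Angluin's [2] *tell-tale sets*. The existence of these finite sets settles the question of information. Exact identification in the limit by an algorithm additionally requires that they can be enumerated.

Case and Lynes [5] admitted anomalies in the hypotheses and found that a behaviorally correct learner can halve their number. Baliga, Case and Jain [3] showed that, for such learners, the existence of suitable tell-tale sets suffices if arbitrary recursively enumerable hypotheses are allowed. Our starting point is the work of Lange, Grieser and Zeugmann [15] on decidable hypotheses. They proved that enumerable tell-tale sets are still needed when the number of anomalies is bounded. When it only has to be finite, existence suffices. In the latter case computability is free: whatever can be learned at all can be learned by an algorithm.

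Finite variants are a narrow kind of approximation. Wharton [19] and Alves [1] considered metrics on languages, and Royer [16] measured the anomalies of programs by asymptotic and by uniform density. Cipriani, Ritter and San Mauro [7] proved a tell-tale theorem for noncomputable learners that converge up to an equivalence relation. They also separated these learners from computable ones on the class of all non-empty recursively enumerable sets.

Related questions arise in language generation (cf. Kleinberg and Mullainathan [12]), where the tell-tale condition for finitely many anomalies reappears [6,11]. Kleinberg and Wei [13] characterized the best density of hypotheses that are taken from the class and contained in the target. They later showed that asymptotic and uniform density behave differently for generators [14]. Strauss, Butoi and Cotterell [18] studied the precision and recall of a generated stream. These results on densities concern information rather than computability.

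The present paper determines how far the phenomenon found in [15] extends. We consider *diffuse* error measures. They include asymptotic density, anomaly counts relative to any unbounded nondecreasing recursive function, and relative errors such as precision and recall. The weights may depend on the target.

Our main result (Theorem 1) says that, for a diffuse measure, computability is free if and only if tell-tale sets characterize the optimal error. Both hold if and only if the measure has a Helly property, which concerns finite chains of concepts and does not mention learning. Thus the two features of the theorem in [15], a tell-tale characterization and the absence of any effectiveness condition, stand or fall together. We derive exact optimal errors for density and for precision and recall, and we exhibit a simple measure for which both features fail.

Finally, we turn to uniform density, which is not diffuse. Here tell-tale sets still determine the optimal error of arbitrary learners, and algorithms come within a factor of two. Theorem 8 shows that this factor cannot be improved by any choice of recursively enumerable hypotheses. So the error correcting power of behaviorally correct learning persists in principle, but algorithms can lose all of it.

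## 2 Preliminaries

### 2.1 Basic Notions

The learning domain is $\mathbb N=\{0,1,\dots\}$, and $[n]=\{0,\dots,n-1\}$. We write $|A|$ for the cardinality of $A$, and $A=^*B$ if the symmetric difference $A\triangle B$ is finite. "Almost all" means all but finitely many. By $(W_j)_{j\in\mathbb N}$ we denote a standard numbering of the recursively enumerable sets.

A *concept* is a non-empty subset of $\mathbb N$. A *chain* is a finite set of concepts that is linearly ordered by inclusion. An *indexed family* is a sequence of sets with uniformly decidable membership. A class of concepts is *indexable* if it is the range of an indexed family.

A *text* $t$ for $c$ is an infinite sequence whose range is $c$, and $t_y$ consists of its first $y+1$ terms. The range of a finite sequence $\sigma$ is denoted by $content(\sigma)$. We call $\sigma$ a sequence *from* $c$ if $content(\sigma)\subseteq c$. Every sequence counts as an extension of itself.

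### 2.2 Learning with Respect to an Error Measure

An *error measure* $e$ assigns a value $e(h,c)\in[0,\infty]$ to every set $h\subseteq\mathbb N$ and every admissible concept $c$, with $e(c,c)=0$. The admissible concepts are either all concepts or all infinite concepts. Classes and chains always consist of admissible concepts.

A *learner* is an arbitrary map from finite sequences to subsets of $\mathbb N$. An *inductive inference machine* (IIM) for a class $\mathcal C$ is an algorithm that outputs a number on every initial segment of every text for a member of $\mathcal C$. It becomes a learner once its outputs are interpreted in a hypothesis space.

**Definition 1.** *A learner $M$ learns $c$ **within** $r$ iff, for every text $t$ for $c$, we have $e(M(t_y),c)\le r$ for almost all $y$. It learns $\mathcal C$ within $r$ iff it learns every $c\in\mathcal C$ within $r$.*

*The infimum of all $r$ within which some learner learns $\mathcal C$ is denoted by $opt(\mathcal C)$. We write $opt_{re}(\mathcal C)$ if only IIMs with hypothesis space $(W_j)_{j\in\mathbb N}$ are allowed, and $opt_{dec}(\mathcal C)$ if only IIMs with an indexed family as hypothesis space are allowed.*

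**Definition 2.** *The **radius** of a finite set $F$ of concepts is*
$$rad(F)=\inf_{h\subseteq\mathbb N}\ \max_{c\in F}\ e(h,c).$$
*A chain $F$ is **pairwise determined** iff $rad(F)=\max_{c,c'\in F}rad\{c,c'\}$.*

*The **tell-tale value** $tt(\mathcal C)$ is the infimum of all $r$ such that every $c\in\mathcal C$ has a finite subset $T$ with $rad\{c,c'\}\le r$ for all $c'\in\mathcal C$ satisfying $T\subseteq c'\subseteq c$.*

No effectiveness is required of the sets $T$.

A *weight function* is a map $\mu$ from $\mathbb N$ to the non-negative rationals with finite support. We set $\mu(A)=\sum_{x\in A}\mu(x)$.

**Definition 3.** *An error measure $e$ is **diffuse** iff there are a positive integer $\beta$ and an algorithm that, given $k$ and an oracle for an admissible $c$, outputs the complete table of a weight function $\mu^c_k$ such that*

1. *$e(h,c)=\limsup_k\mu^c_k(h\triangle c)$,*
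2. *$\mu^c_k(x)\le\beta/\log^2(k+2)$ for all $x$,*
3. *$e(h,c)=e(h,c')$ whenever $c=^*c'$.*

Asymptotic density is obtained by giving weight $1/(k+1)$ to each member of $[k+1]$. More generally, let $f$ be positive, recursive, nondecreasing and unbounded. Then
$$e(h,c)=\limsup_n \frac{|(h\triangle c)\cap[n]|}{f(n)}$$
is diffuse. To see this, use weight $1/(k+1)$ on the largest $[n]$ with $f(n)\le k+1$, if there is one. The maximum of finitely many diffuse measures is diffuse, since their weight functions can be interleaved.

## 3 Learning from Positive Data

For comparison, we first record what is known when anomalies are counted. Say that $\mathcal C$ has *tell-tales of type $a$* if every $c\in\mathcal C$ has a finite subset $T$ such that $|c\setminus c'|\le a$ for all $c'\in\mathcal C$ with $T\subseteq c'\subseteq c$. For type $*$, these differences only have to be finite.

**Proposition 1** (Baliga *et al.* [3], Lange *et al.* [15]). *Let $\mathcal C$ be indexable and let $a\in\mathbb N$.*

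1. *An IIM with an indexed family as hypothesis space can learn $\mathcal C$ behaviorally correctly with finitely many anomalies iff $\mathcal C$ has tell-tales of type $*$.*
2. *An IIM with hypothesis space $(W_j)_{j\in\mathbb N}$ can do so with at most $a$ anomalies iff $\mathcal C$ has tell-tales of type $2a$. An indexed family suffices iff such tell-tales are uniformly recursively enumerable for some indexing of $\mathcal C$.*

We need three elementary tools. The first is the locking sequence argument of Blum and Blum [4].

**Lemma 1.** *Let $M$ learn $c$ within $r$. Every sequence from $c$ has an extension $\sigma$ from $c$ that is* locking, *i.e., $e(M(\tau),c)\le r$ for all extensions $\tau$ of $\sigma$ from $c$. Moreover, for every class $\mathcal C$,*
$$tt(\mathcal C)\le opt(\mathcal C)\le opt_{re}(\mathcal C)\le opt_{dec}(\mathcal C).$$

*Proof.* Suppose that there is no locking extension. Alternately extend the sequence to one on which the error exceeds $r$, and append the next term of a fixed text for $c$. This yields a text on which $M$ fails.

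Now let $M$ learn $\mathcal C$ within $r$, let $\sigma$ be locking for $c\in\mathcal C$, and set $T=content(\sigma)$. If $c'\in\mathcal C$ and $T\subseteq c'\subseteq c$, then $\sigma$ extends to a text for $c'$. Almost all hypotheses on this text have error at most $r$ for both $c$ and $c'$. This proves the first inequality. The others are immediate. □

**Lemma 2.** *Let $e$ satisfy Property 3 of Definition 3, and let $E_0\subseteq\dots\subseteq E_n$ be concepts. Suppose that $M$ learns $E_j\cup A$ within $r$ for all $j\le n$ and all finite $A\subseteq E_n$. Then every sequence from $E_n$ has an extension $\sigma$ from $E_n$ with $e(M(\sigma),E_j)\le r$ for all $j\le n$.*

*Proof.* Call the given sequence $\sigma_{n+1}$. For $j=n,\dots,0$, let $c_j=E_j\cup content(\sigma_{j+1})$ and extend $\sigma_{j+1}$ to a locking sequence $\sigma_j$ for $c_j$. Then $c_0\subseteq\dots\subseteq c_n$. So $\sigma_0$ is an extension of $\sigma_j$ from $c_j$ for every $j$. Since $c_j=^*E_j$, we may take $\sigma=\sigma_0$. □

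The third tool comes from the proof of Theorem 10 in [15]. The same idea is used in [12], whose terminology we follow. Fix an indexing $(c_j)_{j\in\mathbb N}$ of $\mathcal C$, a finite set $D$, and a number $y$.

An index $j\le y$ is *$p$-critical* if $D\subseteq c_j$ and $c_j\cap[p]\subseteq c_i$ for all $i<j$ with $D\subseteq c_i$. This is decidable. An index is *critical* if it is $p$-critical for all $p$. For almost all $p$, the $p$-critical indices are exactly the critical ones. The concepts with critical indices form a chain, which decreases as the index grows.

**Lemma 3.** *Let $t$ be a text for $c_j$ and let $T\subseteq c_j$ be finite. For almost all $y$, with $D=content(t_y)$, the index $j$ is critical, and $T\subseteq c_i\subseteq c_j$ for all critical $i\ge j$.*

*Proof.* Take $y\ge j$ so large that $T\subseteq D$ and $D\not\subseteq c_i$ for every $i<j$ with $c_j\not\subseteq c_i$. □

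### 3.1 The Case of Diffuse Error Measures

Throughout this subsection, $e$ is diffuse. Our main result is the following characterization.

**Theorem 1.** *The following statements are equivalent.*

1. *$opt_{dec}(\mathcal C)=opt(\mathcal C)$ for every indexable class $\mathcal C$.*
2. *$opt(\mathcal C)=tt(\mathcal C)$ for every indexable class $\mathcal C$.*
3. *$opt_{dec}(\mathcal C)=tt(\mathcal C)$ for every indexable class $\mathcal C$.*
4. *Every chain of recursive concepts is pairwise determined.*

We first show how to assemble a decidable hypothesis from finite pieces. For $f\colon\mathbb N\to[0,1]$, let $R_f$ be the random set that contains each $x$ independently with probability $f(x)$. Let $\bar\mu^c_k(f)$ be the expectation of $\mu^c_k(R_f\triangle c)$. The second part of the next lemma uses the standard diagonalization against a computable martingale (cf. Schnorr [17]).

**Lemma 4.** *Let $F$ be a finite set of recursive concepts.*

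1. *For every $f$ there is a set $h$ with $e(h,c)\le\limsup_k\bar\mu^c_k(f)$ for all $c\in F$.*
2. *Let $f$ be recursive with rational values, and let $s,\delta>0$ be rational. From $s$, $\delta$ and programs for $f$ and $F$, one can compute a decision procedure for a set $h$ with the following property. If $c\in F$ and $\bar\mu^c_k(f)\le s$ for almost all $k$, then $e(h,c)\le s+\delta$.*

*Proof.* Fix rationals $s,\delta>0$. For each pair $(k,c)$ with $c\in F$ and $\bar\mu^c_k(f)\le s$, let $Z_{k,c}$ be the event $\mu^c_k(R_f\triangle c)>s+\delta$. The left-hand side is a sum of independent variables with values between $0$ and $\beta/\log^2(k+2)$. The Chernoff bound gives
$$\Pr(Z_{k,c})\le\exp\Bigl(-\frac{\delta^2\log^2(k+2)}{\beta(2s+\delta)}\Bigr).$$
These bounds are summable, with computable bounds on the tails. Hence, almost surely only finitely many of the events occur. Applying this to all rational $s$ and $\delta$ proves the first assertion.

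For the second, identify sets with their characteristic sequences. For every binary string $u$ of positive probability, put
$$\Phi(u)=\sum_{k,c}\Pr(Z_{k,c}\mid R_f\text{ begins with }u).$$
Each term is a computable rational, and conditioning increases the tail bounds by at most the factor $1/\Pr(u)$. So $\Phi(u)$ is a computable real, uniformly in $u$.

Moreover, $\Phi(u)$ is a weighted average of the values $\Phi(ub)$ for the bits $b$ with $\Pr(ub)>0$. We can therefore find such a bit with $\Phi(ub)<\Phi(u)+2^{-|u|}$. Iterating this choice defines a recursive set $h$ along which $\Phi$ is bounded.

Each event $Z_{k,c}$ depends on finitely many bits. If it holds for $h$, its term is eventually equal to $1$. Thus only finitely many of the events hold for $h$. □

Let $B$ be a finite interval and let $r>0$ be rational. We say that $g\subseteq B$ *$r$-fits $c$ on $B$* if
$$\mu^c_k\bigl((g\triangle c)\cap B\bigr)\le r\quad\text{for all }k.$$
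For recursive $c$ this is decidable, because Property 2 of Definition 3 leaves only a computable finite set of values $k$ to check. We also have:

(∗) *If $e(h,c)<r$, then $h\cap B$ $r$-fits $c$ on $B$ whenever $\min B$ is sufficiently large.*

Indeed, only finitely many $k$ satisfy $\mu^c_k(h\triangle c)>r$, and these weight functions have finite support.

The next lemma is a converse of (∗). Its proof averages over shifted blocks, in the spirit of Hochbaum and Maass [10].

**Lemma 5.** *From a finite set $F$ of recursive concepts and a number $m\ge1$, one can compute finite intervals $B_0,B_1,\dots$ with $\min B_p\to\infty$ and the following property.*

*From a rational $r>0$ and a program for a sequence of sets $g_p\subseteq B_p$, one can compute a decision procedure for a set $h$ such that, for all $c\in F$: if $g_p$ $r$-fits $c$ on $B_p$ for almost all $p$, then $e(h,c)\le r+(r+2)/m$.*

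*Proof.* We compute $0=n_0<n_1<\cdots$ and $0=k_0<k_1<\cdots$. Choose $n_{i+1}$ so that $[n_{i+1}]$ contains the support of $\mu^c_k$ for all $k<k_i$ and $c\in F$. Then use Property 2 to choose $k_{i+1}$ so that $\mu^c_k([n_{i+1}])\le1/m$ for all $k\ge k_{i+1}$ and $c\in F$.

Put $I_i=[n_{i+1}]\setminus[n_i]$, and $I_i=\emptyset$ for $i<0$. If $k_i\le k<k_{i+1}$, then $\mu^c_k$ has total weight at most $1/m$ outside $I_i\cup I_{i+1}$.

Let $B_p=I_{p-m+1}\cup\dots\cup I_p$. Every number lies in exactly $m$ of these blocks. Set $f(x)=|\{p\mid x\in g_p\}|/m$. For every $c$,
$$\Pr(x\in R_f\triangle c)=\frac1m\,\bigl|\{p\mid x\in(g_p\triangle c)\cap B_p\}\bigr|.$$
Only the blocks $B_i,\dots,B_{i+m}$ meet $I_i\cup I_{i+1}$. Hence, for $k_i\le k<k_{i+1}$,
$$\bar\mu^c_k(f)\le\frac1m+\frac1m\sum_{p=i}^{i+m}\mu^c_k\bigl((g_p\triangle c)\cap B_p\bigr).$$
If almost all $g_p$ $r$-fit $c$, this is at most $s=r+(r+1)/m$ for almost all $k$. Now apply Lemma 4 with $\delta=1/m$. □

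We now construct the optimal IIM. It knows neither the tell-tale sets nor which concepts have a common approximation. Therefore each of its hypotheses keeps testing pairs of concepts on successive blocks. It gives priority to those concepts that have gone longest without failing a test. This ordering is a latest appearance record, as used for infinite games by Gurevich and Harrington [9].

**Theorem 2.** *Let $\mathcal C$ be an indexable class in which every chain is pairwise determined. Then $opt_{dec}(\mathcal C)=tt(\mathcal C)$.*

*Proof.* By Lemma 1, it suffices to show $opt_{dec}(\mathcal C)\le tt(\mathcal C)$. Fix rationals $r>tt(\mathcal C)$ and $0<\delta\le1$, and a number $m$ with $(r+4)/m\le\delta$. Then Lemma 5 increases the error by at most $\delta$ when it is applied with $r$ or with $r+2\delta$.

Let $D$ be finite and let $y\in\mathbb N$. Take the blocks $B_p$ for $F=\{c_0,\dots,c_y\}$ and $m$. An index $j\le y$ is *challenged at $p$* if

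- $j$ is not $p$-critical, or
- there is a $p$-critical $i>j$ such that no subset of $B_p$ $r$-fits both $c_i$ and $c_j$ on $B_p$.

We define $g_p$ as follows. List the indices $0,\dots,y$ in increasing order of the last $p'\le p$ at which they were challenged. Indices not yet challenged come first, and ties are broken by size. Take the longest initial part of this list for which a single subset of $B_p$ $(r+2\delta)$-fits all the corresponding concepts on $B_p$. Let $g_p$ be the lexicographically first such subset.

Let $h_{D,y}$ be the set that Lemma 5 produces from $(g_p)_{p\in\mathbb N}$ and $r+2\delta$. All steps terminate for every $D$ and $y$. So the sets $h_{D,y}$ form an indexed family.

**IIM $M$:** "Given $t_y$, compute $D=content(t_y)$ and output the index of $h_{D,y}$."

Let $t$ be a text for $c_j$. Since $r>tt(\mathcal C)$, there is a finite $T\subseteq c_j$ such that $rad\{c_j,c'\}<r$ for all $c'\in\mathcal C$ with $T\subseteq c'\subseteq c_j$. Let $y$ be large enough for Lemma 3, and let $D=content(t_y)$. Let $S$ be the set of indices that are challenged at only finitely many $p$.

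*Claim 1. $j\in S$.*

The index $j$ is critical, and $rad\{c_j,c_i\}<r$ for every critical $i>j$. For almost all $p$, the $p$-critical indices are the critical ones. So the claim follows from (∗).

*Claim 2. $rad\{c_i\mid i\in S\}\le r+\delta$.*

All members of $S$ are critical, so their concepts form a chain. Let $i<i'$ belong to $S$. For almost all $p$, the index $i$ is not challenged, so some subset of $B_p$ $r$-fits both $c_i$ and $c_{i'}$. Choosing the first such subset, or $\emptyset$ if there is none, gives a recursive sequence. Lemma 5 yields $rad\{c_i,c_{i'}\}\le r+\delta$. The claim follows because the chain is pairwise determined.

By Claim 2 and (∗), for almost all $p$ a single subset of $B_p$ $(r+2\delta)$-fits all $c_i$ with $i\in S$. Also, $S$ is an initial part of the list for almost all $p$, because every other index is challenged after the last challenge to a member of $S$. By Claim 1, $g_p$ therefore $(r+2\delta)$-fits $c_j$ for almost all $p$.

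Lemma 5 gives $e(h_{D,y},c_j)\le r+3\delta$. Thus $M$ learns $\mathcal C$ within $r+3\delta$, and this number can be made arbitrarily close to $tt(\mathcal C)$. □

Note that $M$ is obtained effectively from the indexing, $r$ and $\delta$. It accesses the class only through membership questions.

For the converse, a single chain that is not pairwise determined destroys both the tell-tale characterization and the optimality of algorithms.

**Theorem 3.** *Suppose that some chain of recursive concepts is not pairwise determined. Then there are indexable classes $\mathcal B$ and $\mathcal C$ with $tt(\mathcal B)<opt(\mathcal B)$ and $opt(\mathcal C)<opt_{dec}(\mathcal C)$. The second inequality is witnessed by a learner that uses only three hypotheses, all of them recursive.*

*Proof.* Let $E_0\subset\dots\subset E_n$ be such a chain with as few members as possible. Then $n\ge2$. Let $r_0$ be the largest radius of a pair of its members, and choose rationals with
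$$r_0<r<r'<rad\{E_0,\dots,E_n\}.$$
By minimality, every proper subchain has radius at most $r_0$. Apply (∗) with a rational between $r_0$ and $r$, choose the first fitting subset of each block, and use Lemma 5 with $m$ large. For each $j\le n$ this gives a recursive set $H_j$ such that
$$e(H_j,E_l)\le r\quad\text{for all }l\ne j.$$
Each difference $E_{j+1}\setminus E_j$ is infinite. Otherwise $H_j$ would have error at most $r$ for the whole chain.

Let $\mathcal B$ consist of all $E_j\cup A$ with $j\le n$ and finite $A\subseteq E_n$. Then $tt(\mathcal B)\le r_0$, whereas $opt(\mathcal B)\ge r'$ by Lemma 2.

Next we construct $\mathcal C=\bigcup_i\mathcal C_i$. Let $(\psi_i)_{i\in\mathbb N}$ enumerate the partial recursive functions of a finite sequence and a number. We regard $\psi_i(\sigma,\cdot)$ as the characteristic function of a hypothesis made on input $\sigma$.

Fix $i$, and replace each $E_j$ by its finite variant $\{i\}\cup\{z\in E_j\mid z>i\}$. This changes no errors. Put $E^x_j=E_j\cup(E_n\cap[x])$. Below we enumerate, uniformly in $i$, a set $G\subseteq\mathbb N^2$ with sections $G_x=\{y\mid(x,y)\in G\}$. The class $\mathcal C_i$ consists of

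- the concept $E_n$,
- all concepts $E^x_{n-1}$ with $x\in\mathbb N$,
- all concepts $E^x_j\cup A$ with $j\le n-2$, $(x,y)\in G$ and $A\subseteq E_{n-1}\cap[y]$.

Thus $\mathcal C$ is indexable, and every member of $\mathcal C_i$ has least element $i$.

A *candidate* is a pair $(\sigma,K)$ of a finite sequence and a number. It is *refutable* if there are $k\ge K$ and $j\le n-1$ such that $\psi_i(\sigma,\cdot)$ is defined on the support of $\mu^{E_j}_k$ and disagrees there with $E_j$ on a set of weight greater than $r'$. Refutability is recursively enumerable.

The construction maintains a finite list of *entries*, which is initially empty. An entry has a fixed number $x$, a fixed sequence $\tau$ from $E^x_{n-1}$, and a current candidate. Its candidates are taken, in order, from an effective enumeration of all $(\sigma,K)$ such that $\sigma$ is an extension of $\tau$ from $E^x_{n-1}$.

**Stage $s$.** Search for $s$ steps for a refutation of each current candidate.

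(A) If one is found, take the first entry in the list whose candidate is refuted. *Advance* this entry to its next candidate, put $(x,s)$ into $G$ for its number $x$, and delete all later entries.

(B) Otherwise, let $\sigma$ be the sequence in the candidate of the last entry, or the empty sequence if there is no entry. Append a new entry. Its number $x$ exceeds $i$, all numbers of entries created so far, and all members of $content(\sigma)$. Its sequence $\tau$ is $\sigma$ followed by all members of $E_n\cap[x]$.

At most one entry advances infinitely often, since of two such entries the earlier one would delete the later. Hence there is an $x^*\in\mathbb N$ such that $G_x$ is finite for all $x>x^*$.

*Claim 1. Some learner with hypotheses $H_0$, $H_{n-1}$ and $H_n$ learns $\mathcal C$ within $r$.*

The least datum seen converges to the correct $i$, so it suffices to describe the learner for $\mathcal C_i$. For $u\ge x^*$, let $u^+$ be the least member of $E_n\setminus E_{n-1}$ above $u$. Let $Y(u)\ge u^+$ be an upper bound for the finite sets $G_x$ with $u<x\le u^+$.

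Given the set $D$ of data, and with $\max\emptyset=-1$, put
$$u=\max(D\setminus E_{n-1}),\qquad v=\max\bigl((D\cap E_{n-1})\setminus E_{n-2}\bigr).$$
If $u<x^*$, output $H_n$. Otherwise output $H_{n-1}$ if $v<Y(u)$, and $H_0$ if $v\ge Y(u)$.

On a text for $E_n$, the value $u$ tends to infinity. So $H_n$ is output only finitely often.

On a text for $E^x_{n-1}$, the value $u$ stabilizes and $v$ tends to infinity. So $H_{n-1}$ is output only finitely often.

On a text for $E^x_j\cup A$ with $j\le n-2$ and $A\subseteq E_{n-1}\cap[y]$, where $y\in G_x$, the value $u$ stabilizes at $\max((E_n\setminus E_{n-1})\cap[x])$. If this final value is at least $x^*$, then $u<x\le u^+$, and hence $v<\max\{x,y\}\le Y(u)$. So $H_0$ is output only finitely often.

In each case the two remaining hypotheses have error at most $r$ for the target.

*Claim 2. $opt_{dec}(\mathcal C)\ge r'$.*

Suppose that an IIM $M$ with an indexed family as hypothesis space learns $\mathcal C$ within $r''<r'$. Choose $i$ such that $\psi_i(\sigma,\cdot)$ decides the hypothesis $M(\sigma)$, and consider the construction of $\mathcal C_i$.

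*Case 1. Some entry advances infinitely often.*

Let $x$ and $\tau$ belong to this entry. Since $G_x$ is infinite, $\mathcal C_i$ contains $E^x_j\cup A$ for all $j\le n-1$ and all finite $A\subseteq E^x_{n-1}$. By Lemma 2, $\tau$ has an extension $\sigma$ from $E^x_{n-1}$ with $e(M(\sigma),E_j)\le r''$ for all $j\le n-1$. So $(\sigma,K)$ is not refutable for large $K$. But all candidates of this entry are refuted, a contradiction.

*Case 2. Every entry advances only finitely often.*

By induction on $l$, position $l$ of the list is eventually occupied by an entry that is never deleted and whose final candidate $(\sigma_l,K_l)$ is not refutable. By (B), the sequences $\sigma_l$ are longer and longer initial segments of a text for $E_n$.

Since the candidates are not refutable, $e(M(\sigma_l),E_j)\le r'$ for all $l$ and all $j\le n-1$. The radius of the whole chain exceeds $r'$, so $e(M(\sigma_l),E_n)>r'$ for all $l$. Hence $M$ fails on $E_n$, a contradiction. □

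*Proof of Theorem 1.* Statement 4 implies Statement 3 by Theorem 2. Statement 3 implies Statements 1 and 2 by Lemma 1. Each of these implies Statement 4 by Theorem 3. □

We now apply the characterization. For a size function $\|\cdot\|$ on subsets of $\mathbb N$, let the *width* $wid(\mathcal C)$ be the infimum of all $w$ such that every $c\in\mathcal C$ has a finite subset $T$ with $\|c\setminus c'\|\le w$ for all $c'\in\mathcal C$ satisfying $T\subseteq c'\subseteq c$.

**Corollary 4.** *Let the weights of $e$ be independent of the target, so that $e(h,c)=\|h\triangle c\|$ with $\|A\|=\limsup_k\mu_k(A)$. For every indexable class $\mathcal C$,*
$$opt(\mathcal C)=opt_{re}(\mathcal C)=opt_{dec}(\mathcal C)=\tfrac12\,wid(\mathcal C).$$

*Proof.* Consider a chain with least member $c'$ and greatest member $c$. Subadditivity gives $rad\{c,c'\}\ge\|c\setminus c'\|/2$. Apply Lemma 4 with $f=1$ on $c'$, $f=1/2$ on $c\setminus c'$, and $f=0$ elsewhere. It shows that the whole chain has radius at most $\|c\setminus c'\|/2$. So the chain is pairwise determined, and $tt(\mathcal C)=wid(\mathcal C)/2$. □

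This covers anomaly counts relative to any unbounded nondecreasing recursive function, however slowly it grows. The factor two of Proposition 1 persists at all these scales, but the need to enumerate tell-tale sets disappears.

Next we consider relative errors. For a non-empty set $B$, let
$$d(A,B)=\liminf_n\frac{|A\cap B\cap[n]|}{|B\cap[n]|}.$$
The *precision* of $h$ for $c$ is $d(c,h)$, and its *recall* is $d(h,c)$. Let $dens(\mathcal C)$ be the supremum of all $\alpha$ such that every $c\in\mathcal C$ has a finite subset $T$ with $d(c',c)\ge\alpha$ for all $c'\in\mathcal C$ satisfying $T\subseteq c'\subseteq c$. A learner *achieves* $(\pi,\rho)$ if, on every text for a member of $\mathcal C$, almost all hypotheses have precision at least $\pi$ and recall at least $\rho$.

**Corollary 5.** *Let $\mathcal C$ be an indexable class of infinite concepts, and let $0<\pi,\rho<1$. If $\pi\rho>dens(\mathcal C)$, then no learner achieves $(\pi,\rho)$. If $\pi\rho<dens(\mathcal C)$, then an IIM with an indexed family as hypothesis space achieves $(\pi,\rho)$.*

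*Proof.* Suppose that a learner achieves $(\pi,\rho)$. By the proof of Lemma 1, every $c\in\mathcal C$ has a finite subset $T$ with the following property. For each $c'\in\mathcal C$ with $T\subseteq c'\subseteq c$, some $h$ has precision at least $\pi$ for $c'$ and recall at least $\rho$ for $c$. Then
$$|c'\cap[n]|\ge(\pi-o(1))\,|h\cap[n]|\ge(\pi\rho-o(1))\,|c\cap[n]|.$$
So $dens(\mathcal C)\ge\pi\rho$.

For the second assertion, we may increase $\pi$ and $\rho$ slightly to make them rational. Put $a=1/\pi-1$ and $b=1-\rho$, and define, for infinite $c$,
$$e(h,c)=\limsup_n\frac{|(h\setminus c)\cap[n]|/a+|(c\setminus h)\cap[n]|/b}{|c\cap[n]|}.$$
This measure is diffuse, since it suffices to use, for each $k$, the largest $n$ with $|c\cap[n]|=k+1$. If $e(h,c)\le1$, then the recall is at least $1-b=\rho$. Since $b<1$, we also get $|(h\setminus c)\cap[n]|\le(a+o(1))\,|h\cap c\cap[n]|$. So the precision is at least $\pi$.

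Consider a chain with least member $c'$ and greatest member $c''$, and let $d=d(c',c'')$. Write $P'$, $P''$ and $P$ for the number of elements below $n$ in $c'$, in $c''$ and in any given member of the chain. If $h$ has error less than $s$ for both $c'$ and $c''$, then
$$(1-sb)P''\le|h\cap[n]|\le(1+sa)P'$$
for large $n$. Hence $rad\{c',c''\}\ge(1-d)/(da+b)$.

Now let $f=1$ on $c'$, $f=da/(da+b)$ on $c''\setminus c'$, and $f=0$ elsewhere. For the given member of the chain, the expected value of the quotient defining $e$ is
$$\frac{d(P''-P)+(P-P')}{(da+b)P}=\frac{1-d+(dP''-P')/P}{da+b}\le\frac{1-d+o(1)}{da+b}.$$
By Lemma 4, the chain is pairwise determined and has radius $(1-d)/(da+b)$. This expression decreases in $d$, and it is less than $1$ iff $d>\pi\rho$. Thus $tt(\mathcal C)<1$, and Theorem 2 applies. □

The negative side of Theorem 1 already occurs when three kinds of anomalies are accounted for separately.

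**Corollary 6.** *Let $e(h,c)$ be the largest of the upper asymptotic densities of the even members of $h\setminus c$, of the odd members of $c\setminus h$, and of the remaining members of $h\triangle c$. Then $opt(\mathcal C)<opt_{dec}(\mathcal C)$ for some indexable class $\mathcal C$.*

*Proof.* Let $E$ be the set of even numbers, and consider the chain $\{0\}\subset E\subset\mathbb N$. A periodic set containing a fraction $p$ of the even numbers and a fraction $q$ of the odd numbers has errors
$$\tfrac12\max\{p,q\},\qquad\tfrac12(1-p+q),\qquad\tfrac12\max\{1-p,1-q\}$$
for these three concepts. The choices $(p,q)=(\frac12,0)$, $(\frac12,\frac12)$ and $(1,\frac12)$ show that every pair has radius at most $1/4$.

For any $h$, the sets $h\cap E$, $h\triangle E$ and $\mathbb N\setminus(E\cup h)$ partition $\mathbb N$. Their upper densities are lower bounds for the three errors, respectively. So the chain has radius at least $1/3$, and Theorem 3 applies. □

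### 3.2 The Case of Uniform Density

Asymptotic density tolerates long bursts of anomalies. Uniform density, also called upper Banach density, does not. In this subsection we put
$$\|A\|=\limsup_{L\to\infty}\ \max_{x\in\mathbb N}\frac{|A\cap\{x,\dots,x+L-1\}|}{L}$$
and $e(h,c)=\|h\triangle c\|$. The width refers to this size function.

**Theorem 7.** *For every indexable class $\mathcal C$,*
$$tt(\mathcal C)=opt(\mathcal C)=\tfrac12\,wid(\mathcal C)\qquad\text{and}\qquad opt_{dec}(\mathcal C)\le wid(\mathcal C).$$
*The value of $opt(\mathcal C)$ is unchanged if learners must take their hypotheses from an indexed family.*

*Proof.* Subadditivity and Lemma 1 give $wid(\mathcal C)/2\le tt(\mathcal C)\le opt(\mathcal C)$. Let $w>wid(\mathcal C)$. Given $t_y$, let $D=content(t_y)$ and let $l$ be the largest critical index. By Lemma 3, on a text for $c_j$ and for almost all $y$, the index $j$ is critical and $\|c_j\setminus c_l\|\le w$.

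A noncomputable learner can take the least critical $i$ with $\|c_i\setminus c_l\|\le w$. Then $i\le j\le l$. The critical concepts divide $c_i\setminus c_l$ into at most $y$ layers, namely the differences of consecutive members of the chain. Let $h$ consist of $c_l$ and every second element of each layer. For every interval $I$,
$$|(h\triangle c_j)\cap I|\le\tfrac12\,|(c_i\setminus c_l)\cap I|+y.$$
So $e(h,c_j)\le w/2$. Each such $h$ is decidable uniformly in a finite list of indices, so these hypotheses lie in an indexed family.

For the last inequality we use the hypothesis from Theorem 10 of [15]. It contains $x$ iff there is an $x$-critical index and the concept with the largest such index contains $x$. This set is decidable uniformly in $D$ and $y$, and it is a finite variant of $c_l$. Its error is therefore at most $w$. □

Thus algorithms lose at most a factor of two. In contrast to Proposition 1 and Corollary 4, they can be forced to lose the full factor, even with recursively enumerable hypotheses.

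**Theorem 8.** *For every rational $w$ with $0<w\le1/2$, there is an indexable class $\mathcal C$ such that*
$$opt(\mathcal C)=\frac w2\qquad\text{and}\qquad opt_{re}(\mathcal C)=opt_{dec}(\mathcal C)=w.$$

*Proof.* By Theorem 7 and Lemma 1, it suffices to construct $\mathcal C$ with $wid(\mathcal C)\le w\le opt_{re}(\mathcal C)$.

The idea is to nest intervals to depth $n$, each level filling a fraction $w$ of the level above it. Between some two consecutive levels, the density of a hypothesis rises by at most $1/n$. There the hypothesis cannot approximate the inner level much better than the empty set does. A priority construction lets the intervals grow where the IIM fails, and keeps enough of the other intervals bounded to ensure width at most $w$.

Write $w=a/b$ with positive integers $a$ and $b$. Enumerate all pairs $(M,n)$, where $M$ is a partial recursive map from finite sequences to numbers and $n\ge1$. For the $i$-th pair we build, uniformly in $i$, a class $\mathcal C_i$. We then set $\mathcal C=\bigcup_i\mathcal C_i$. Let $h(\sigma)=W_{M(\sigma)}$, taken to be empty if $M(\sigma)$ is undefined. Let $h_s(\sigma)$ be the part of this set found within $s$ steps.

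A *node* is a sequence of natural numbers of length at most $n+1$. Its *depth* is its length, and its *children* are its extensions by one term. Nodes of depth $n+1$ are *tips*. We define a concept $c_v$ for every node $v$, and $\mathcal C_i$ consists of those $c_v$ for which $v$ has depth at most $n$. Initially the numbers $0,\dots,i$ are *settled*, with $c_v\cap[i+1]=\{i\}$ for all $v$. Each stage settles a further interval for all nodes at once.

Fix a recursive function $sel\colon\mathbb N\to\mathbb N$ that takes every value infinitely often. During the construction, a node $v$ may be *opened* with a finite sequence $\tau_v$. From then on it has a *proposal*. The proposal of a tip $v$ is $\tau_v$.

Any other node $v$, when opened, receives a counter $k_v=0$ and an empty list of children, whose positions are numbered from $0$. It is then *completed* by the following rule.

> While the list has no position $sel(k_v)$, append a child that has never been opened. Open it with the proposal of the preceding child in the list (or with $\tau_v$ if there is none), followed by all settled members of $c_v$.

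The child at position $sel(k_v)$ is *selected*. The proposal of $v$ is always that of its selected child. Before Stage 0, the root is opened with the empty sequence.

**Stage $s$.** Follow the selected children from the root. This gives the current *path* $v_0,\dots,v_{n+1}$, whose nodes have a common proposal $\sigma$.

(A) Define interval lengths by
$$\ell_n=k_{v_n}+1,\qquad\ell_d=(k_{v_d}+1)\,b\,\ell_{d+1}\quad\text{for }d<n.$$
The next $\ell_0$ unsettled numbers form the *block* of this stage, which is its only interval of depth $0$. For $d<n$, divide each interval of depth $d$ into *units* of length $b\ell_{d+1}$. Each unit begins with $a$ consecutive intervals of depth $d+1$, each of length $\ell_{d+1}$. We say that the intervals of depth $d$ are *issued to* $v_d$.

(B) Let $U_d$ be the union of the intervals of depth $d$ in this block, and let $U_{n+1}=\emptyset$. For every node $v$, opened or not, take the largest $d\le n$ such that $v$ extends $v_d$. Let $c_v$ agree with $U_{d+1}$ on the block. The block is now settled.

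(C) Take the largest $d\le n$ such that some interval $I$, issued to $v_d$ since it was opened or last changed, satisfies
$$|h_s(\sigma)\cap I|\ge\frac dn\,|I|.$$
The value $d=0$ always qualifies. The node $v_d$ *acts*: its counter is increased by one, and it is completed again. We say that $v_0,\dots,v_d$ *change*. For each $d'<d$, delete all children after $v_{d'+1}$ from the list of $v_{d'}$.

Every stage terminates, so $\mathcal C$ is indexable. We record four properties.

(i) If $u$ extends $v$, then $c_u\subseteq c_v$. This follows from (B).

(ii) As long as a node does not change, its selected child, its proposal and the length of the intervals issued to it remain the same.

(iii) Every proposal of $v$ extends $\tau_v$ and consists of settled members of $c_v$. This follows by induction from (i). Indeed, a child that is being opened has never been on the path, so its concept agrees with that of its parent on all settled numbers.

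(iv) At most one child of any node changes infinitely often. Of two such children, the earlier one in the list would cause the deletion of the later, and a deleted child never returns to the path.

*Claim 1. $wid(\mathcal C)\le w$.*

Let $c_v\in\mathcal C_i$. Replacing $v$ by its longest initial segment that is ever on the path does not alter $c_v$. So assume that $v$ is on the path at some stage, and let $d\le n$ be its depth.

Put $i$ into $T$. If a child $u$ of $v$ changes infinitely often, also put a member of $c_v\setminus c_u$ into $T$. Such a member exists. Indeed, $u$ is not a tip, and on a block whose path contains $u$ the two concepts agree with $U_{d+1}$ and with its proper subset $U_{d+2}$, respectively.

Suppose that $c'\in\mathcal C$ and $T\subseteq c'\subset c_v$. Then $\min c'=i$, so $c'=c_{v'}\in\mathcal C_i$ for some $v'$ of depth at most $n$. The node $v'$ extends $v$. Otherwise, on a block whose path contains $v$, the concept $c_{v'}$ would contain $U_d$ while $c_v$ contains only $U_{d+1}$.

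Let $u'$ be the child of $v$ that $v'$ extends. By (i) and the choice of $T$, the node $u'$ changes only finitely often. By (ii), the intervals issued to $u'$ have length at most some constant $L$.

The concepts $c_v$ and $c_{v'}$ agree on all blocks whose path avoids $u'$. On the other blocks, $c_v$ is the union of the intervals issued to $u'$. So $c_v\setminus c_{v'}$ is covered by disjoint units of length at most $bL$, and it occupies at most a fraction $w$ of each. Any interval of length $N$ thus contains at most $wN+2bL$ of its members. Hence $\|c_v\setminus c_{v'}\|\le w$.

*Claim 2. There are a concept $c\in\mathcal C_i$ and a text for $c$ with infinitely many initial segments $\sigma$ such that $\|h(\sigma)\triangle c\|\ge w-1/n$.*

The root changes at every stage, and tips never change. Among the nodes that change infinitely often, choose $v$ of maximal depth $d\le n$. Each child of $v$ changes only finitely often. So $v$ itself acts infinitely often, since otherwise its selected child would eventually be fixed and would change infinitely often.

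Every position in the list of $v$ is therefore selected again and again. A position is vacated only when a child at an earlier position changes. By induction, each position $m$ is eventually occupied for good by a child $u_m$ with a final proposal $\sigma_m$.

The child $u_m$ does not change after $u_{m+1}$ is opened, since $u_{m+1}$ is never deleted. Thus $\sigma_{m+1}$ properly extends $\sigma_m$ and contains all members of $c_v$ that were settled when $u_{m+1}$ was opened. Only finitely many nodes are opened in each stage. By (i) and (iii), the sequences $\sigma_m$ are therefore initial segments of a text for $c_v$.

Fix $m$ and let $h=h(\sigma_m)$. The node $v$ acts infinitely often while $u_m$ is selected, and its counter tends to infinity. By (ii) and (C), there are arbitrarily long intervals $I$ with
$$|h\cap I|\ge\frac dn\,|I|$$
that were issued to $v$ while $u_m$ was selected and after all changes of $u_m$.

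*Case 1. $d=n$.*

Then $I\subseteq h$ and $c_v\cap I=\emptyset$. Hence $\|h\triangle c_v\|=1$.

*Case 2. $d<n$.*

Every interval $J$ issued to $u_m$ after all its changes satisfies
$$|h\cap J|<\frac{d+1}{n}\,|J|.$$
Otherwise the opposite inequality would be visible at one of the infinitely many later stages at which $u_m$ is on the path. Then $u_m$ or a deeper node would act, and $u_m$ would change again.

The set $c_v\cap I$ is a disjoint union of such intervals $J$, and it has $w|I|$ elements. Since $2w\le1$, we obtain
$$
\begin{aligned}
|(h\triangle c_v)\cap I|&=|h\cap I|+|c_v\cap I|-2\,|h\cap c_v\cap I|\\
&\ge\Bigl(\frac dn+w-2w\,\frac{d+1}{n}\Bigr)|I|\ \ge\ \Bigl(w-\frac1n\Bigr)|I|.
\end{aligned}
$$
The intervals $I$ are arbitrarily long, so Claim 2 follows.

Every IIM is paired with every $n\ge1$. Hence $opt_{re}(\mathcal C)\ge w$, which completes the proof. □

## 4 Learning from Positive and Negative Data

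If every number is eventually presented together with its classification, identification by enumeration learns every indexable class exactly (cf. Gold [8]). All three optimal errors are then zero for every error measure. This applies in particular to the classes of Theorems 3 and 8. The computational obstacles exhibited there arise only in the absence of negative data.

## 5 Conclusions

For finitely many anomalies, the existence of tell-tale sets was known to suffice for learning with decidable hypotheses. We have determined exactly which diffuse error measures share this behavior. If all chains of recursive concepts are pairwise determined, then tell-tale sets give the optimal error, and an IIM approaching it can be synthesized from an indexing of the class and a bound on that error. Otherwise the tell-tale value can fall below the optimal error, and IIMs with decidable hypotheses can be strictly less accurate than arbitrary learners.

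The two classical notions of density lead to the same formula for arbitrary learners, but not for algorithms. Under asymptotic density, algorithms approach half of the width. Under uniform density, they may be unable to improve on the width at all.

Three questions are left open. Our optimal errors are infima, and we have not determined when they are attained. We do not know for which measures Theorem 3 extends to recursively enumerable hypotheses. Finally, the hypotheses of Theorem 2 are decided by exhaustive search, and it would be interesting to know when they can be made as efficient as the concepts themselves.
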